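# Toeplitz-Block Sensing Matrices at the Welch Bound: Complex Examples and Real Obstructions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random Toeplitz-block sensing matrices are known to come within a logarithmic factor of the Welch bound on coherence. This paper asks when an $n\times N$ Toeplitz-block matrix with unit-norm columns and $N>n\ge2$ attains that bound exactly. The answer depends on the field. For every prime power $q$, we construct a single complex Toeplitz block that attains it, with $n=q^2+q+1$ and $N=(q+2)n$. A real matrix with $m$ blocks, in contrast, can attain it only if $N<48m^2n$. For one real block with $N>2n$, the only possible size is $7\times28$, and this size occurs. We also show that a real equiangular Toeplitz-block matrix whose blocks have more than $2n$ columns satisfies $N\le n(3+\sqrt{4n-3})/2$. Ternary examples reach this order for infinitely many $n$.

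**Keywords:** Coherence, difference sets, equiangular tight frames, spectral norm, Toeplitz blocks, Welch bound

## 1. INTRODUCTION

Suppose a sparse signal $x$ of length $N$ is observed through $n$ linear measurements $y=Ax+\eta$, where $\eta$ is noise. Many guarantees for inferring $x$ depend on $A$ through only two numbers. For a matrix with unit-norm columns $a_j$, these are the worst-case coherence $\mu_A:=\max_{j\ne k}|\langle a_j,a_k\rangle|$ and the spectral norm. They obey

$$\mu_A\ \ge\ \mu_W:=\sqrt{\frac{N-n}{n(N-1)}},\qquad \|A\|_2\ \ge\ \sqrt{\frac Nn}. \tag{1}$$

The first inequality is the Welch bound [2]. We call $A$ *equiangular* if all inner products of distinct columns have the same modulus $\mu<1$, and *tight* if $AA^*=(N/n)I$. The Welch bound is attained precisely when both properties hold [3]. Such a matrix is called an *equiangular tight frame* (ETF), and it attains the second bound in (1) as well.

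When the measurements come from a time-invariant system with $m$ inputs, $A$ consists of $m$ Toeplitz blocks. Bajwa [1] showed that random binary inputs give $\mu_A\le\sqrt{12\log(N)/n}$ with high probability, and that they give $\|A\|_2=O(\sqrt{N/n})$ when $m$ is sufficiently large. He measured both estimates against (1). Since (1) ignores the Toeplitz structure, this leaves open whether any choice of inputs can attain it.

### 1.1 Our Contribution

Let $A=[\,T^1\ \cdots\ T^m\,]$, where each $T^i$ is an $n\times p$ Toeplitz matrix and $N=mp$. Listed from right to left, the columns of $T^i$ are the sliding windows

$$a^i_j=(s^i_j,s^i_{j+1},\dots,s^i_{j+n-1})^{\mathrm T},\qquad 0\le j<p, \tag{2}$$

of a *seed* $s^i$. **Throughout, $N>n\ge2$ and the columns have unit norm**, up to a common rescaling in the proofs. We establish the following.

1. For every prime power $q$, there is a complex Toeplitz ETF with $n=q^2+q+1$ and $N=(q+2)n\sim n^{3/2}$ (Theorem 2.1).
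2. If $q\ge4$ is a power of two, a real ternary seed gives an equiangular Toeplitz matrix with the same $n$, with $N>n^{3/2}/4$, and with $\mu_A\le(1+2/q)\mu_W$ (Theorem 2.2).
3. Every real equiangular Toeplitz-block matrix with $p>2n$ satisfies $N\le n(3+\sqrt{4n-3})/2$, whatever the value of $m$ (Theorem 2.6).
4. Every real Toeplitz-block ETF has $m>\sqrt{N/(48n)}$ blocks (Theorem 2.8).
5. A real Toeplitz ETF with $N>2n$ exists only for $(n,N)=(7,28)$. For $N\le2n$, only $N=n+1$ and $N=2n$ are possible, and we give an exact existence criterion for each (Theorem 2.9).

Thus one complex input supports unbounded redundancy $N/n$ at the Welch bound, while no fixed number of real inputs does.

### 1.2 Relationship to Previous Work

Most work on Toeplitz sensing matrices concerns random seeds. It includes estimates of the coherence [1, 4], the restricted isometry constants [5], and the spectral norm [6]. Deterministic seeds were studied in [7]. These works do not address equality in (1).

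The closest constructions are the Steiner ETFs of Goethals and Seidel [8] and of Fickus, Mixon, and Tremain [9]. The ETFs in Section 2.1 belong to this family, so their sizes are known. The new feature is that all their vectors are consecutive windows of one sequence. ETFs made of square circulant blocks, for which $p=n$, were studied by Iverson and Mixon [10]. We treat the wide blocks, $p>n$, that the model of [1] allows. We know of no earlier infinite family of Toeplitz ETFs, and of no earlier version of the obstructions in items 3–5.

Several ingredients are classical. Identity (3) below is the displacement identity for Toeplitz products [11]. The inequality $E\ge0$ in (5) is the count behind the square-root bound for duadic codes [12]. Zero autocorrelation zones built from Golay pairs appear in [13].

We also use two theorems on difference sets. A *planar difference set of order $q$* is a set of $q+1$ residues modulo $q^2+q+1$ in which every nonzero residue is a difference exactly once. Such a set exists for every prime power $q$ [14]. If one exists with $q\equiv2\pmod4$, then $q=2$ [15, 16].

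## 2. GEOMETRY OF EQUIANGULAR TOEPLITZ-BLOCK SENSING MATRICES

We first give the examples, and then show that real seeds are forced into a similar form. Rows are indexed by $\{0,\dots,n-1\}$, which we identify with $\mathbb Z_n$.

### 2.1 Examples

The first example also settles the third measure raised in [1], the average coherence [17]

$$\nu_A:=\frac1{N-1}\max_j\Big|\sum_{k\ne j}\langle a_j,a_k\rangle\Big|.$$

**THEOREM 2.1 (COMPLEX TOEPLITZ MATRICES AT THE WELCH BOUND).** *Let $q$ be a prime power, $n=q^2+q+1$, and $N=(q+2)n$. There is a complex $n\times N$ Toeplitz matrix with*

$$\mu_A=\mu_W=\frac1{q+1},\qquad \|A\|_2=\sqrt{\frac Nn},\qquad \nu_A=\frac1{N-1}.$$

*Proof.* Let $D=\{d_1,\dots,d_{q+1}\}\subset[0,n)$ be a planar difference set, and let $\omega$ be a primitive $(q+2)$th root of unity. Put $s_{d_r+ln}=\omega^{rl}$ for $1\le r\le q+1$ and $l\in\mathbb Z$, and set all other entries to zero.

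The window $a_j$ has support $D-j$ and squared norm $q+1$. If $j\not\equiv k\pmod n$, the supports of $a_j$ and $a_k$ meet exactly once, so $|\langle a_j,a_k\rangle|=1$. If $k=j+ln$ with $1\le l\le q+1$, the inner product is $\sum_{r=1}^{q+1}\omega^{rl}=-1$.

After normalization, $\mu_A=1/(q+1)$. This equals $\mu_W$ because $N-1=(q+1)^3$, so $A$ is an ETF. Finally, $\sum_{l=0}^{q+1}a_{j+ln}=0$ for every $j$. The columns therefore sum to zero, which gives the value of $\nu_A$. $\square$

No tight frame of this size has smaller average coherence. Indeed, the eigenvalues of $A^*A-I$ are $-1$ and $N/n-1\ge1$, so $\|(A^*A-I)\mathbf 1\|_2\ge\sqrt N$. Cutting the matrix into equal pieces gives examples with $m$ blocks for every divisor $m$ of $N$.

For $q=2$ there is also a real seed. Take $D=\{0,1,3\}$ and set

$$s_{7l}=1,\qquad s_{7l+1}=(-1)^l,\qquad s_{7l+3}=(-1)^{\lfloor l/2\rfloor},$$

with zeros elsewhere. The three nonzero rows of $[\,a_j\ a_{j+7}\ a_{j+14}\ a_{j+21}\,]$ are rows of a Hadamard matrix of order four, so these columns have inner products $\pm1$. All other pairs of columns overlap once. After normalization, this is a real $7\times28$ Toeplitz ETF.

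Larger real examples come close to the bound.

**THEOREM 2.2 (REAL TOEPLITZ MATRICES NEAR THE WELCH BOUND).** *Let $q\ge4$ be a power of two, $n=q^2+q+1$, and $N=(q/4+1)n$. There is an equiangular $n\times N$ Toeplitz matrix with entries in $\{0,\pm(q+1)^{-1/2}\}$ such that*

$$\mu_A=\frac1{q+1}\le\Big(1+\frac2q\Big)\mu_W,\qquad \|A\|_2\le\sqrt{\frac{5N}n}.$$

*Proof.* Write $|f|^2$ for $f(X)f(X^{-1})$. Starting from $(1,1)$, the concatenation $(f,g)\mapsto((f,g),(f,-g))$ produces sign sequences of length $q/4$ whose generating polynomials satisfy $|f|^2+|g|^2=q/2$. Let $z$ be the $q$-periodic sequence with period $(f,g,f,-g)$. Modulo $X^q-1$,

$$|z|^2=q+2X^{q/2}\big(|f|^2-|g|^2\big).$$

Hence the periodic autocorrelation of $z$ vanishes at the lags $1,\dots,q/4$.

Let $D$ be a planar difference set of order $q$. List $D+n\mathbb Z$ in increasing order as $(d_r)_{r\in\mathbb Z}$, and put $s_{d_r}=z_r$, with zeros elsewhere. Then $s_{d_r+ln}=z_{r+l(q+1)}=z_{r+l}$. For $1\le l\le q/4$, the inner product $\langle a_j,a_{j+ln}\rangle$ is thus a sum of $q+1$ consecutive terms $z_rz_{r+l}$. The first $q$ terms cancel, leaving $\pm1$. All other pairs of columns overlap once.

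After normalization, $\mu_A^2=(q+1)^{-2}\le1/n$, while $\mu_W^2\ge q/((q+4)n)$. This gives the first estimate.

For the second, put $L=N/n$ and return to the unnormalized windows. The $L$ windows supported on a given translate of $D$ have a Gram matrix of norm at most $q+L$. Each row index lies in $q+1$ translates. Summing over translates and dividing by $q+1$ gives $\|A\|_2^2\le q+L<5L$. $\square$

### 2.2 Structure of Real Equiangular Seeds

All seeds are real from now on. We drop the block superscript and use a prime for a second seed, which may equal the first. For $j,k\le p-2$,

$$\langle a_{j+1},a'_{k+1}\rangle-\langle a_j,a'_k\rangle=s_{j+n}s'_{k+n}-s_js'_k. \tag{3}$$

Taking the two columns equal shows that $|s_{j+n}|=|s_j|$. When $s_j\neq0$, write $\zeta_j:=s_{j+n}/s_j\in\{\pm1\}$.

**LEMMA 2.3 (ALPHABET OF THE SEEDS).** *Suppose $A$ is real and equiangular with coherence $\mu$, and $p>n$. There are $\alpha,\beta>0$ with $\alpha\beta=\mu$ such that, in every seed, $|s_j|=\alpha$ when $\zeta_j=1$ and $|s_j|=\beta$ when $\zeta_j=-1$. Moreover,*

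$$\zeta_j\ne\zeta'_k\quad\Longrightarrow\quad\langle a_j,a'_k\rangle=s_js'_k. \tag{4}$$

*If $p>2n$, then $\alpha=\beta$.*

*Proof.* If $\zeta_j\neq\zeta'_k$, the right side of (3) is $-2s_js'_k\ne0$. The two inner products on the left have modulus $\mu$, so they are opposite. This proves (4), and in particular $|s_js'_k|=\mu$. Both values of $\zeta$ occur, since $a_n\ne\pm a_0$. The existence of $\alpha$ and $\beta$ follows.

If $p>2n$ and $\alpha\ne\beta$, then $|s_{j+n}|=|s_j|$ forces $\zeta_{j+n}=\zeta_j$. This gives $a_{2n}=a_0$, a contradiction. $\square$

For the binary seeds of [1], the lemma gives $\mu=1/n$, and (1) then gives $N\le n+1$. A binary Toeplitz-block matrix with $p>n$ and $N>n+1$ is therefore never equiangular.

Whenever $\alpha=\beta$, we rescale so that the seeds take values in $\{0,\pm1\}$. Distinct columns then have inner product $\pm1$, and each column has $w:=1/\mu$ nonzero entries. We record three consequences.

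*The excess.* Any two supports meet in an odd number of positions. In particular $w$ is odd, because $a_0$ and $a_n$ have the same support, and so $w\ge3$. Let $D\subset\mathbb Z_n$ be the support of $a_0$ in one block, so that $a_j$ has support $D-j$. The numbers $\lambda_d:=|D\cap(D-d)|$ are odd, and $\sum_{d\ne0}\lambda_d=w(w-1)$. Thus $n$ is odd. Since $\lambda_d=\lambda_{-d}$, the *excess*

$$E:=w^2-w+1-n=\sum_{d\ne0}(\lambda_d-1) \tag{5}$$

is a nonnegative multiple of four. It vanishes exactly when $D$ is a planar difference set.

*The Welch bound.* In this notation the first inequality in (1) reads

$$\frac Nn\,(w-1+E)\le w^2-1, \tag{6}$$

with equality exactly for ETFs.

*Signs.* If a sum of $\lambda$ signs is $\pm1$, it equals $(-1)^{(\lambda-1)/2}$ times their product. Hence any family of columns with a common support has Gram matrix

$$(w-\varepsilon)I+\varepsilon\pi\pi^{\mathrm T},\qquad \varepsilon:=(-1)^{(w-1)/2}, \tag{7}$$

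where $\pi$ lists the products of the nonzero entries of these columns.

For distinct columns in one block with $s_js_k\ne0$, define $K_{jk}:=s_js_k\langle a_j,a_k\rangle\in\{\pm1\}$.

**LEMMA 2.4 (TWO SIGN PATTERNS).** *Suppose $\alpha=\beta$. Let $r\ne r'$ belong to $D$, and let $j$ and $k$ range over $\{r+ln:0\le l<t\}$ and $\{r'+ln:0\le l<t\}$. If $\zeta$ is defined and nonconstant on each of these sets, then either $K_{jk}=1$ for all $j,k$, or $K_{jk}=-\zeta_j\zeta_k$ for all $j,k$.*

*Proof.* The intersection of the supports of $a_j$ and $a_k$ does not depend on $j$ or $k$. The rule for signs therefore gives $K_{jk}=f_jg_k$ for some signs $f_j,g_k$. By (4), $f_j=g_k$ whenever $\zeta_j\ne\zeta_k$. Since both values of $\zeta$ occur in both sets, there are signs $c_1,c_{-1}$ with $f_j=c_{\zeta_j}$ and $g_k=c_{-\zeta_k}$. The two alternatives correspond to $c_1=c_{-1}$ and $c_1=-c_{-1}$. $\square$

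**LEMMA 2.5 (TIGHT FRAMES OF SMALL EXCESS).** *Suppose $A$ is a real Toeplitz-block ETF with $p>2n$. If $N/n=w-\varepsilon$, or if $2E<w-1$, then $(n,N)=(7,28)$.*

*Proof.* Suppose first that $N/n=w-\varepsilon$. Equality in (6) gives $E=1+\varepsilon$. Since $4\mid E$, we get $\varepsilon=-1$ and $E=0$. Thus $D$ is a planar difference set of order $w-1\equiv2\pmod4$. By [15, 16], $w=3$, and so $(n,N)=(7,28)$.

Now suppose that $2E<w-1$. We will deduce that $N/n=w-\varepsilon$.

We first show that the support $\Omega$ of any column, in any block, is a translate of $D$. The sets $B_c:=\Omega\cap(D-c)$, $c\in\mathbb Z_n$, are nonempty and satisfy

$$\sum_c(|B_c|-1)=w^2-n=w-1+E.$$

They cover all pairs of points of $\Omega$, since every $\lambda_d$ is positive. Suppose the largest has size $\Lambda<w$, and choose a point of $\Omega$ outside it. The sets through that point contribute at least $w-1$ to the sum, so $\Lambda\le E+1\le w/2$. Counting pairs gives

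$$w(w-1)\le\sum_c|B_c|(|B_c|-1)\le\Lambda(w-1+E)<w(w-1),$$

a contradiction. Hence $\Omega$ is a translate of $D$.

Call $r\in\Omega$ *good* if $\lambda_d=1$ for every $d\neq0$ with $r+d\in\Omega$. The number of points that are not good is at most

$$\sum_{d\ne0:\ \lambda_d\ge3}\lambda_d\le\frac32E<\frac34(w-1).$$

There are therefore at least two good points.

Let $M$ be the number of columns with support $\Omega$. For $r\in\Omega$, let $u_r\in\{\pm1\}^M$ list their entries in row $r$. Their Gram matrix is $\Gamma=\sum_{r\in\Omega}u_ru_r^{\mathrm T}$. For one such column $a$, tightness gives

$$\sum_b b(r)\langle b,a\rangle=\frac{Nw}{n}\,a(r),$$

where $b$ runs over all columns of $A$.

Let $r$ be good. Row $r$ has $Nw/n$ nonzero entries. Of the corresponding columns, the $Nw/n-M$ with support different from $\Omega$ meet $\Omega$ only at $r$. Each of these contributes $a(r)$ to the sum. It follows that $\Gamma u_r=Mu_r$.

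In particular $\sum_{r'}\langle u_{r'},u_r\rangle^2=M^2$, so $u_r$ is orthogonal to every other $u_{r'}$. Two good points thus give two independent eigenvectors of $\Gamma$ with eigenvalue $M$. By (7), $M=w-\varepsilon$.

All $n$ translates of $D$ occur as supports. They are distinct, because $\lambda_d=w$ for some $d\ne0$ would give $E\ge w-1$. Hence $N=n(w-\varepsilon)$. $\square$

**THEOREM 2.6 (BOUND ON THE NUMBER OF COLUMNS).** *If $A$ is a real equiangular Toeplitz-block matrix with $p>2n$, then*

$$N\le\frac n2\big(3+\sqrt{4n-3}\big),$$

*and equality is possible only for $(n,N)=(7,28)$.*

*Proof.* Let $w_0=(1+\sqrt{4n-3})/2$, so that $w_0^2-w_0+1=n$. By (5), $w\ge w_0$. By (6),

$$\frac Nn\le1+\frac{n-1}{w^2-n}\le1+\frac{n-1}{w_0^2-n}=1+w_0.$$

Equality requires an ETF with $E=0$, and Lemma 2.5 then applies. $\square$

Theorem 2.2 shows that this bound is sharp up to a factor of four for infinitely many $n$. Without the Toeplitz structure, $\mathbb R^n$ contains on the order of $n^2$ equiangular lines [18].

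### 2.3 Lower Bound on the Number of Blocks

We next show that a wide block has small excess. The proof uses the fact that $n$ consecutive windows form a symmetric matrix.

**LEMMA 2.7 (BOUND ON THE EXCESS).** *Suppose $A$ is real and equiangular with $p>2n$, and let $L=\lceil p/n\rceil$. Then $E\le16(w-1)^2/L^2$.*

*Proof.* Work in one block, and call a pair $\{j,k\}$ *opposed* if $K_{jk}=-1$. For $0\le h\le p-n$ and $v\in\mathbb R^n$, expanding the squares gives

$$\sum_{i=0}^{n-1}\langle v,a_{h+i}\rangle^2=\sum_{r,r'=0}^{n-1}v_rv_{r'}\langle a_{h+r},a_{h+r'}\rangle .$$

Take $v=a_{h+ln}$, where $l$ is any integer with $0\le h+ln<p$. For $h\le j<h+n$, put $z_j=s_js_{j+ln}$. The left side is $(\sum_j z_j)^2+n-1$. The right side is$$\Big(\sum_jz_j\Big)^2+w^2-w-4\sum_{\{j,k\}\text{ opposed}}z_jz_k,$$

where the pairs lie in $[h,h+n)$. The last sum therefore equals $E/4$ for every admissible $l$.

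Taking $l=0$ shows that $[h,h+n)$ contains exactly $E/4$ opposed pairs. For every other $l$, each term of the sum must then equal one. Thus every opposed pair in $[h,h+n)$ satisfies

$$s_{j+ln}s_{k+ln}=s_js_k\qquad\text{whenever }0\le h+ln<p. \tag{8}$$

For $r\in D$, put $u_r=(s_{r+ln})_{l=0}^{L-1}$. Let $0\le r<r'<n$ be opposed. By (8) with $h=0$, we have $u_{r'}=\pm u_r$. The two vectors therefore share the sequence

$$\theta_l:=\zeta_{r+ln}=\zeta_{r'+ln},\qquad 0\le l\le L-2.$$

We claim that $\theta$ is constant or alternating. Suppose instead that it is nonconstant and that $\theta_l=\theta_{l+1}$ for some $l$. Since $K_{rr'}=-1$, the second alternative of Lemma 2.4 holds. Consequently $\{r'+ln,\ r+(l+1)n\}$ is opposed. Applying (8) with $h=r'+ln$ shows that $s_{r'+in}s_{r+(i+1)n}$ is constant for $0\le i\le L-2$. Because $u_{r'}=\pm u_r$, this says that $\theta$ is constant, a contradiction.

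Up to sign, there are thus only four possibilities for the common vector of an opposed pair in $[0,n)$. The Gram matrix $\sum_{r\in D}u_ru_r^{\mathrm T}$ of $a_0,a_n,\dots,a_{(L-1)n}$ has norm at most $w+L-1$. If $c$ of the vectors $u_r$ agree up to sign, then $cL\le w+L-1$. For $c\ge2$ they form

$$\binom c2\le(c-1)^2\le\frac{(w-1)^2}{L^2}$$

pairs. Summing over the four possibilities gives $E/4\le4(w-1)^2/L^2$. $\square$

**THEOREM 2.8 (BOUND ON THE NUMBER OF BLOCKS).** *If a real Toeplitz-block matrix with $m$ blocks attains the Welch bound, then $N<48m^2n$.*

*Proof.* Otherwise $p\ge48mn$, so $L\ge48m$. Since $N/n\le mL$, equality in (6) gives $(w-1)^2<mL(w-1+E)$. By Lemma 2.7,

$$E<\frac{16m}L\,(w-1+E)\le\frac13(w-1+E).$$

Thus $2E<w-1$. Lemma 2.5 now gives $N=4n$, a contradiction. $\square$

### 2.4 A Single Real Block

For $m=1$ we can say exactly when the Welch bound is attained. A periodic sequence is called *perfect* if its periodic autocorrelation vanishes at every lag that is nonzero modulo the period.

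**THEOREM 2.9 (REAL TOEPLITZ MATRICES AT THE WELCH BOUND).** *A real $n\times N$ Toeplitz ETF with $N>n\ge2$ exists if and only if one of the following holds:*

*(i) $N=n+1$, and there is a circulant Hadamard matrix of order $N$;*

*(ii) $N=2n$, and there is a perfect sequence $c\in\{0,\pm1\}^{\mathbb Z_n}$ with $c_0=0$ and $c_d^2+c_{-d}^2=1$ for all $d\ne0$;*

*(iii) $(n,N)=(7,28)$.*

*Proof.* Let $A$ be such an ETF. Comparing the $(r,r')$ and $(r+1,r'+1)$ entries of $AA^{\mathrm T}$ gives $s_{N+r}s_{N+r'}=s_rs_{r'}$ for $0\le r,r'\le n-2$. The seed therefore extends to $\mathbb Z$ with

$$s_{j+N}=\sigma s_j,\qquad\sigma\in\{\pm1\}.$$

Every window of the extension is a column up to sign, so Lemmas 2.3 and 2.4 hold for all integer indices.

Put $R(d)=\sum_{j=0}^{N-1}s_js_{j+d}$. Then $R(-d)=R(d)$ and $R(d+N)=\sigma R(d)$. Tightness says that

$$R(d)=0\qquad\text{for }0<|d|<n. \tag{9}$$

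*An orthogonality relation.* Suppose $\alpha=\beta$ and $N=tn$ for an integer $t$. For $r\in D$, let $u_r=(s_{r+ln})_{l=0}^{t-1}$. Define the orthogonal map

$$S(v_0,\dots,v_{t-1})=(v_1,\dots,v_{t-1},\sigma v_0).$$

The sequence $\zeta_{r+ln}$ is constant in $l$ exactly when $u_r$ is an eigenvector of $S$.

Let $r\neq r'$, and suppose neither $u_r$ nor $u_{r'}$ is an eigenvector. By Lemma 2.4, the inner products $\langle a_j,a_k\rangle$ between the two residue classes all equal $s_js_k$, or they all equal $-s_{j+n}s_{k+n}$. Hence

$$0=R(r'-r)=\sum_{l=0}^{t-1}\langle a_{r+ln},a_{r'+ln}\rangle=\pm\langle u_r,u_{r'}\rangle. \tag{10}$$

*The case $N>2n$.* Here $\alpha=\beta$. The set $D$ is invariant under the subgroup of $\mathbb Z_n$ generated by $N$. If this subgroup has order $e$, every $\lambda_d$ is a positive multiple of $e$. Therefore

$$en\le\sum_{d\in\mathbb Z_n}\lambda_d=w^2=\frac{n(N-1)}{N-n}<2n.$$

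So $e=1$, and $t=N/n\ge3$ is an integer.

The characteristic polynomial of $S$ is $X^t-\sigma$. Its real eigenvectors span at most two dimensions, and only one if $t=3$. By (7) and (10),

$$(w-\varepsilon)I+\varepsilon\pi\pi^{\mathrm T}=\sum_{r\in D}u_ru_r^{\mathrm T}=tP+F,$$

where $P$ is an orthogonal projection and $F$ collects the terms in which $u_r$ is an eigenvector of $S$.

Choose $v\neq0$ orthogonal to $\pi$ and to all real eigenvectors of $S$. Then $tPv=(w-\varepsilon)v$. Since $w-\varepsilon>0$, this forces $t=w-\varepsilon$, and Lemma 2.5 gives (iii). Section 2.1 provides the example.

*The case $N<2n$.* Now (9) and the symmetries of $R$ give $R(d)=0$ for every $d\not\equiv0\pmod N$. The windows of length $N$ are thus orthogonal. Deleting their first $n$ entries leaves the windows of length $n':=N-n$. These have equal norms, have inner products of constant modulus, and form a tight frame.

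If $n'\ge2$, the previous case gives $(n',N)=(7,28)$. After scaling, the seed is then ternary with twelve nonzero entries per period. The vanishing sum $R(7)$ consists of twelve signs with product $\sigma^3$, so $\sigma=1$. But then

$$\Big(\sum_{j=0}^{27}s_j\Big)^2=\sum_{d=0}^{27}R(d)=12,$$

which is impossible.

Hence $n'=1$, and we may scale the seed to have entries $\pm1$. The $N$ signs in $R(d)$ have product $\sigma^d$. Since $R(1)=R(2)=0$, these two products agree, and so $\sigma=1$. This proves (i). Conversely, deleting the last row of a circulant Hadamard matrix and normalizing gives a Toeplitz ETF.

*The case $N=2n$.* If $\sigma=-1$, then $\zeta_{j+n}=-\zeta_j$. Thus $\alpha=\beta$, and no $u_r$ is an eigenvector of $S$. By (10) we would have $w\ge3$ nonzero orthogonal vectors in $\mathbb R^2$. Hence $\sigma=1$.

With unit-norm columns, Lemma 2.3 gives $s=\alpha f+\beta g$. Here $f$ and $g$ are ternary, satisfy $f_{j+n}=f_j$ and $g_{j+n}=-g_j$, and have disjoint supports $U,V\subset\mathbb Z_n$.

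Put $R_f(d)=\sum_{j=0}^{n-1}f_jf_{j+d}$, and define $R_g$ in the same way. Cross terms cancel over a period of length $2n$. For $0<d<n$, applying (9) at $d$ and at $d-n$ gives

$$\alpha^2R_f(d)\pm\beta^2R_g(d)=0.$$

Thus $R_f(d)=R_g(d)=0$, and only cross terms contribute to $\langle a_j,a_{j+d}\rangle$. This inner product is nonzero, so every nonzero residue lies in $(U-V)\cup(V-U)$.

On the other hand, the inner products of $a_0$ with itself and with $a_n$ give

$$\alpha^2|U|+\beta^2|V|=1,\qquad\alpha^2|U|-\beta^2|V|=\pm\mu.$$

Since $\alpha\beta=\mu=(2n-1)^{-1/2}$, it follows that $2|U||V|=n-1$. Hence $n$ is odd, and $U-V$ and $V-U$ together represent every nonzero residue exactly once.

The sequence $\tilde g_j=(-1)^jg_j$ is $n$-periodic and perfect, as is $f$. Their cross-correlation $c_d=\sum_{j\in\mathbb Z_n} f_{j+d}\tilde g_j$ is perfect too, because its Fourier transform has constant modulus. It is ternary with support $U-V$, which proves (ii).

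Conversely, suppose $c$ is as in (ii). Take $f=c$, and let $g_{ln}=(-1)^l$, with $g$ zero elsewhere. Set

$$\mu=(2n-1)^{-1/2},\qquad\alpha^2=\frac{1-\mu}{n-1},\qquad\beta^2=\frac{1+\mu}2.$$

The windows of $\alpha f+\beta g$ have unit norm, and their inner product at lag $n$ is $-\mu$. At a lag not divisible by $n$, it is a single cross term $\pm\alpha\beta=\pm\mu$. They therefore form an ETF. $\square$

In case (i), the seed $(1,1,1,-1)$ gives the tetrahedron. A recent preprint [19] states a proof that circulant Hadamard matrices have order one or four, which would leave only this size. Our proofs do not use that result.

In case (ii), the seed $(0,1,\phi,0,1,-\phi)$, with $\phi$ the golden ratio, gives the six axes of the icosahedron. Any example in this case must have $n=2k^2+1$ for an integer $k$, since $(\sum_d c_d)^2=(n-1)/2$. We do not know whether one exists with $k>1$.

## 3. EQUIANGULAR TOEPLITZ MATRICES FOR SPARSE SIGNAL PROCESSING

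We briefly record what the examples imply for inference. The argument is the one used in [1], with explicit seeds in place of random ones.

Candès and Plan [20, Theorem 1.3] consider $y=Ax+\eta$ with $\eta\sim\mathcal N(0,\varsigma^2I)$. The support of $x$ is a uniformly random $k$-set, its signs are independent and uniform, and its nonzero entries exceed $8\varsigma\sqrt{2\log N}$ in modulus. For a numerical constant $c_0>0$, they prove that the conditions

$$\mu_A\le\frac{c_0}{\log N},\qquad k\le\frac{c_0N}{\|A\|_2^2\log N}$$

ensure that the minimizer of $\frac12\|y-Az\|_2^2+2\varsigma\sqrt{2\log N}\,\|z\|_1$ has the support of $x$ with probability $1-O(N^{-1})$.

**THEOREM 3.1 (MODEL SELECTION WITH ONE EXPLICIT SEED).** *Let $A$ be the matrix of Theorem 2.2, with $q$ sufficiently large. Under the preceding signal and noise model, the support is recovered with probability $1-O(N^{-1})$ whenever $n\ge5c_0^{-1}k\log N$.*

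*Proof.* Theorem 2.2 gives $\mu_A\log N\to0$ and $N/\|A\|_2^2\ge n/5$. $\square$

Optimal geometry does not turn such average-case guarantees into uniform ones. In Theorem 2.1, the $q+2<\sqrt n+2$ columns with a common support sum to zero, a familiar property of Steiner ETFs [9]. The quadratic scaling in $k$ that [1] obtains from coherence alone thus persists for a complex Toeplitz matrix that attains both bounds in (1).

## 4. CONCLUSIONS

For infinitely many $n$, a single complex seed improves both geometric estimates of [1] to exact equality in (1), with about $n^{3/2}$ columns. A single real seed can come within a factor $1+O(n^{-1/2})$ of the Welch bound at sizes of the same order. Exact equality with real seeds and unit-norm columns, however, requires more than $\sqrt{N/(48n)}$ blocks.

Two main questions are left open. We do not know whether the factor $m^2$ in Theorem 2.8 can be replaced by $m$. We also have no complex analogue of Theorem 2.6. The matrices of Theorem 2.1 meet its numerical bound exactly, so such an analogue would show that they are as wide as possible.
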